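# Minimax Regret of Contextual Resource Allocation with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly divides a budget among $K$ arms and sees which of them succeed. An arm succeeds surely once its share reaches an unknown cut-off. Dagan and Crammer (2018) obtained logarithmic regret for fixed cut-offs and a linear response, and left open side information, drift and non-linear responses. We treat all three.

Let the cut-offs depend on adversarial contexts through one of $N$ arbitrary models. We prove a regret bound of $O(\sqrt{KL\log N}+K\log K\log N)$, where $L$ is at most the number of rounds in which the budget cannot serve every arm. The bound does not otherwise depend on the horizon or on the number of arms served. A lower bound matches it except for the factor $\log K$. We deduce logarithmic regret for parametric models with a sufficient budget, and optimal exponents for Lipschitz and drifting cut-offs. A second, deterministic algorithm tolerates arbitrary behavior below the cut-offs and competes with the best allocation of sure successes.

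## 1 Introduction

We consider a learner who divides a resource among $K$ arms in each of $n$ rounds. If arm $k$ receives $M_{k,t}$ in round $t$, it succeeds with probability $\min(1,M_{k,t}/\nu_{k,t})$, where the cut-off $\nu_{k,t}$ is hidden. The learner observes every outcome and wants as many successes as possible.

Lattimore, Crammer and Szepesvári (2014) introduced the problem, with fixed cut-offs, as a model of cache allocation. They found that learning is unusually fast near a cut-off, where the outcome has almost no variance, and proved a regret bound of $O(\log^2 n)$. Dagan and Crammer (2018) reduced it to the optimal $O(\log n)$. Both algorithms keep a lower bound on each cut-off and raise it over time. This requires the same jobs to return in every round, whereas a scheduler usually meets new jobs that it knows only by their features. Dagan and Crammer therefore asked about side information and about drift in the cut-offs and the budget. They also conjectured that non-linear responses could be handled.

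We show that fast learning survives for an arbitrary class of models and arbitrary budgets. The regret is governed by the log-size of the class and by the *overload* $L$, which vanishes when the budget always suffices. Even at $L=n$, the leading term is that of a contextual bandit that pulls one arm per round, although here the learner may serve $K/2$ arms and must choose a real amount for each.

Earlier extensions of the problem concern several resource types (Lattimore et al., 2015), fixed thresholds (Verma et al., 2019), concave returns with gradient feedback (Fontaine et al., 2020), and known or parametric response curves (Bachoc et al., 2025; Montanari et al., 2026). We know of no earlier bound for cut-offs given by a general function class.

For finite action sets, contextual bandits reduce to regression (Abe and Long, 1999; Foster and Rakhlin, 2020), with small-loss bounds obtained through the triangular discrimination (Foster and Krishnamurthy, 2021). Our main algorithm follows that scheme and uses that divergence. For contextual semi-bandits that select $m$ of $A$ arms, the minimax regret is $\tilde\Theta(\sqrt{mAn\log N})$ (Qin and Zhang, 2026). Applying that result here requires a grid of amounts and costs a power of both the grid size and $m$. Our bound has neither cost.

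## 2 Single Arm Problem

We begin with one arm and a resource bought at unit price. Let $\Theta\subset\mathbb R^d$ be a known convex body containing an unknown $\theta^*$. In round $t$ an adversary reveals $x_t$, with $\langle\theta,x_t\rangle\in[0,1]$ for all $\theta\in\Theta$. The cut-off is $\nu_t=\langle\theta^*,x_t\rangle$. The learner buys $M_t$ and observes $X_t\in\{0,1\}$. The regret is
$$R^{(n)}=\sum_{t=1}^n\big[(1-\nu_t)-(X_t-M_t)\big].$$

We use the general response of Dagan and Crammer (2018, Remark 1). The arm succeeds if $M_t\ge\nu_t$, and otherwise fails with conditional probability at least $\nu_t-M_t$.

The algorithm keeps a probability density on $\Theta$, initially uniform.

> **Algorithm 1.** In round $t$:
> 1. Let $\mu_t$ be the mean of $\langle\theta,x_t\rangle$, and buy $M_t=\mu_t+1/n$.
> 2. After a failure, condition the density on $\langle\theta,x_t\rangle\ge\mu_t$.
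> 3. After a success, multiply the density by $1+(\mu_t-\langle\theta,x_t\rangle)/6$.

**Theorem 1.** *Algorithm 1 satisfies $\mathbb E R^{(n)}\le 12d\ln n+8$. For $n\ge 2d$, every algorithm has regret $\Omega(d\log(n/d))$ on some instance.*

The proof is in Appendix A. A failure removes a constant fraction of the mass, and a wasteful success moves mass toward $\theta^*$. The affine update in step 3 comes from the contextual search algorithm of Paes Leme, Podimata and Schneider (2022).

## 3 Multi-Arm Problem

There are $K\ge2$ arms and $N\ge2$ models, which we call *experts*. Round $t$ proceeds as follows.

1. An adversary, who knows the past, chooses a budget $B_t>0$, cut-offs $\nu_t\in(0,\infty)^K$, and advice $\nu^f_t\in(0,\infty)^K$ for every expert $f$.
2. The learner sees the budget and the advice, and chooses $M_{k,t}\ge0$ with $\sum_kM_{k,t}\le B_t$.
3. The learner observes $X_{1,t},\dots,X_{K,t}\in\{0,1\}$.

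Write $\beta(x)=\min(1,x)$. The response is *linear* if $X_{k,t}$ has conditional mean $\beta(M_{k,t}/\nu_{k,t})$. Outcomes of different arms may be dependent.

An expert is *$\varepsilon$-accurate* in round $t$ if $|\ln\nu^f_{k,t}-\ln\nu_{k,t}|\le\varepsilon$ for all $k$. If the cut-offs are a function of the context from a finite class, the experts are its members and $\varepsilon=0$. For an infinite class, the experts form a cover.

Let $r(M,\nu)=\sum_k\beta(M_k/\nu_k)$, and let $V_t(\nu)$ be its maximum under the budget $B_t$. The *greedy allocation* attains this maximum. It fills the arms up to their cut-offs in increasing order of $\nu_k$, so at most one arm is partly filled. The regret and the overload are
$$R^{(n)}=\sum_{t=1}^n\Big(V_t(\nu_t)-\sum_kX_{k,t}\Big),\qquad L=\sum_{t=1}^n\min\big(1,\,K-V_t(\nu_t)\big).$$
A round with $\sum_k\nu_{k,t}\le B_t$ adds nothing to $L$, even when there is no slack. Throughout, $C$ and $c$ denote positive universal constants.

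**Our contribution.** The main result is the following bound. Its algorithm needs neither $n$ nor $L$.

**Theorem 2.** *Let $0\le\varepsilon\le1/8$. Suppose that the response is linear and that, almost surely, some expert is $\varepsilon$-accurate in all rounds. Then Algorithm 2 satisfies*
$$\mathbb E R^{(n)}\le C\Big(\sqrt{K\ln N\cdot\mathbb EL}+K\ln K\ln N+nK\varepsilon\Big).$$

**Theorem 3.** *Let $N\ge(4K)^4$ and $n\ge\log_2N$, and let $0\le L\le n$ be an integer. For every algorithm there is an oblivious instance with linear response, an exactly correct expert and overload at most $L$, on which*
$$\mathbb ER^{(n)}\ge c\big(\sqrt{KL\ln N}+K\ln N\big).$$

For $\varepsilon=0$ the two bounds agree up to a constant when $L\ge K\ln^2K\ln N$, and up to $\ln K$ always. Theorem 5 below gives the exact order at $L=0$.

Algorithm 2 enumerates the experts. This can be avoided in the *log-linear model*, where $\ln\nu_{k,t}=\langle\theta^*,x_{k,t}\rangle$ for observed features $x_{k,t}$ and an unknown $\theta^*$ in a convex body $\Theta\subset\mathbb R^d$. Assume that $|\langle\theta-\theta',x_{k,t}\rangle|\le b$ on $\Theta$, with $b\ge1$.

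**Theorem 4.** *Let $H=d\ln(bn)+1$. In the log-linear model with linear response, a variant of Algorithm 2 satisfies*
$$\mathbb ER^{(n)}\le C\big(\sqrt{KH\,\mathbb EL}+KH\ln K\big).$$
*To choose an allocation, it computes the medians of $K$ linear forms under an explicit log-concave density and performs $O(K\log K)$ further operations.*

Finally, we drop the linear response and let the outcomes be arbitrary. Call an expert *consistent* if no arm ever fails after receiving at least the amount that this expert advised. Let $\ell_t(\nu)$ be the largest number of arms whose cut-offs sum to at most $B_t$. This is the optimal reward for the *threshold response* $X_k=\mathbf 1\{M_k\ge\nu_k\}$, and it is always within one of $V_t(\nu)$.

**Theorem 5.** *For $0<\eta\le1/2$, the deterministic Algorithm 3 satisfies, on every run and for every consistent expert $f$,*
$$\sum_{t=1}^n\Big(\ell_t(\nu_t^f)-\sum_kX_{k,t}\Big)\le\frac{4K\ln N}{\eta}+3\eta\,\big|\{t:\ell_t(\nu^f_t)<K\}\big|.$$
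*Given a bound $L$ on the last count, a suitable $\eta$ yields $8K\ln N+7\sqrt{KL\ln N}$.*

*Conversely, let $K\ge3$, $n\ge\log_2N$ and $1\le L\le n$. For every randomized algorithm there is a threshold instance, with an exactly correct expert and at most $L$ such rounds, on which the expected regret is at least*
$$c\Big(K\ln N+\sqrt{KL\,\lfloor\ln N/\ln(L+1)\rfloor}\Big).$$

In particular, suppose that some consistent expert's advice always fits the budget. Then there are at most $8K\ln N$ failures in total, whatever the response curves are.

## 4 Algorithms

We omit the index $t$ when discussing one round.

### 4.1 Linear response

The direct analogue of the earlier algorithms gives each arm the smallest amount advised by a plausible expert. In a general class a failure may then refute only one expert, which leads to a bound linear in $N$. We use weighted medians $s_k$ instead. If $s_k$ is wrong, at least half of the weight is at least as wrong.

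The greedy allocation $\hat M$ for $s$ may never reveal that an arm is easier than predicted. We therefore probe one random arm per round. The predicted cost of giving arm $k$ the amount $y$ is
$$g_k(y)=V(s)-\max\{r(M,s):M\text{ feasible},\ M_k=y\}.$$
This function is nonnegative, convex and piecewise linear, and $g_k(\hat M_k)=0$. For an allowance $\alpha$, the largest affordable probe is
$$Y_k=\max\{y\le\min(s_k,B):g_k(y)\le\alpha\}.$$
Note that $Y_k\ge\hat M_k$.

Probing at $Y_k$ alone is not enough. If $Y_k=s_k>\nu_k$, then success is both predicted and certain, and nothing is learned. So we also probe slightly below $s_k$, at several scales.

The weights are updated by bets between pairs of experts. For $p,q\in[0,1]$ and $\mu=(p+q)/2$, put
$$\Delta_\varepsilon(p,q)=\frac{(p-q)^2}{2\mu(1-\mu)},\qquad \psi(p,q;X)=\frac{(p-q)(X-\mu)}{2\mu(1-\mu)}$$
if $p\ne q$ and $|p-q|\ge4\varepsilon$. Otherwise both are zero. Thus $\Delta_0$ is the triangular discrimination of two Bernoulli laws. The statistic $\psi$ is antisymmetric in $(p,q)$ and lies in $[-1,1]$. It is a robust test in the spirit of Baraud, Birgé and Sart (2017).

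> **Algorithm 2.** Set $H=\ln N$, $J=\lceil\log_2K\rceil$ and $w_1(f)=1/N$. In round $t$:
> 1. For each $k$, let $s_k$ be a median of $\nu_k^f$ under $f\sim w_t$.
> 2. Set $m_t=\min(1,K-V(s))$, $U_t=\sum_{i\le t}m_i$, $\eta_t=\min(1/4,\sqrt{KH/U_t})$ and $\alpha=\eta_tm_t+4\varepsilon$.
> 3. Draw an arm $\kappa$ uniformly. Independently draw $\sigma$, equal to $0$ or $\alpha$ with probability $1/3$ each, and to $\alpha2^{-j}$ with probability $1/(3J)$ for $j=1,\dots,J$.
> 4. Set $M_\kappa=\min(Y_\kappa,(1-\sigma)s_\kappa)$. Allocate the remaining budget to the other arms greedily for $s$.
> 5. With $\omega_k=\frac1{2K}+\frac12\mathbf 1\{k=\kappa\}$ and $p^f_k=\beta(M_k/\nu_k^f)$, set
> $$w_{t+1}(f)=w_t(f)\Big(1+\tfrac1{11}\,\mathbb E_{f'\sim w_t}\sum_k\omega_k\,\psi(p_k^f,p_k^{f'};X_k)\Big).$$

By antisymmetry, $w_{t+1}$ is again a probability vector. Steps 2–4 take $O(K\log K)$ operations, because $g_\kappa$ has $O(K)$ pieces that can be listed after sorting $s$.

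### 4.2 Arbitrary response

Now a success carries no information, and a failure refutes the experts who advised at most the amount given. If all arms were served at a common quantile of the advice, many simultaneous failures could refute the same small set of experts. We therefore assign different quantiles to different arms.

Fix a distribution $w$ on the experts and put $\gamma=\eta/(4K)$. A *plan of size $v$* is a list of distinct arms $k_1,\dots,k_v$, with amounts of total at most $B$, such that
$$w\{f:\nu^f_{k_j}\le M_{k_j}\}\ge\gamma j\qquad(j=1,\dots,v).$$
If $j$ arms of a plan fail, one of them has position at least $j$. Hence at least $\gamma j$ of the weight is refuted.

> **Algorithm 3.** Start with weight $1$ on every expert. In each round:
> 1. Multiply the weight of $f$ by $e^{\gamma a(f)}$, where $a(f)=\ell(\nu^f)+3\eta\mathbf 1\{\ell(\nu^f)=K\}$.
> 2. Play a plan of maximum size for the normalized weights.
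> 3. Delete every expert that is no longer consistent.

A bonus for optimistic experts, as in step 1, appears in Zhang (2022) and in the deterministic apple tasting algorithm of Chase and Mehalel (2024). The additional fact needed here is that large plans always exist. We prove it in Appendix E.

## 5 Proof Outline of Theorem 2

For a vector $\nu$, measure its visible disagreement with the medians by
$$D_t(\nu)=\mathbb E_{\kappa,\sigma}\sum_k\omega_k\,\Delta_\varepsilon\big(\beta(M_k/s_k),\beta(M_k/\nu_k)\big).$$
The first lemma says that any substantial regret is visible in this sense.

**Lemma 1.** *Fix a round and any $\nu\in(0,\infty)^K$, and put $A=6K(1/\eta+2J)D(\nu)$. Then*
$$V(\nu)-V(s)\le A+2\eta m+12K\varepsilon,$$
$$V(\nu)-\mathbb E_{\kappa,\sigma}\,r(M,\nu)\le A+5\eta m+22K\varepsilon.$$

The term $\eta m$ is paid a constant number of times, rather than once per served arm. The reason is that a greedy allocation has at most one arm with a noisy outcome.

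The second lemma bounds the total disagreement with an accurate expert.

**Lemma 2.** *For $u\ge0$, with probability at least $1-e^{-u}$, every expert $f$ that is $\varepsilon$-accurate in all rounds satisfies $\sum_tD_t(\nu^f_t)\le176(2\ln N+u)$.*

Both lemmas are proved in Appendix B. We now deduce the theorem.

Let $f$ be an accurate expert, which may depend on the whole run. By Lemma 2,
$$\sum_tD_t(\nu_t^f)\le HZ\quad\text{for a random }Z\ge1\text{ with }\mathbb EZ^2\le C.\tag{1}$$
Apply Lemma 1 to $\nu_t^f$. The function $\beta(M/\nu)$ is 1-Lipschitz in $\ln\nu$, so replacing $\nu_t^f$ by $\nu_t$ changes $r$ and $V$ by at most $K\varepsilon$. Writing $U=U_n$, we get
$$\mathbb ER^{(n)}\le\mathbb E\Big[\sum_tA_t+5\sum_t\eta_tm_t\Big]+24nK\varepsilon,\tag{2}$$
$$\sum_t\eta_tm_t\le2\sqrt{KHU},\qquad\sum_tA_t\le36JKHZ+6Z\sqrt{KHU}.\tag{3}$$
The last bound uses $1/\eta_t\le4+\sqrt{U/(KH)}$.

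It remains to compare the predicted overload $U$ with $L$. The first inequality of Lemma 1 gives
$$m_t\le\min(1,K-V_t(\nu_t))+A_t+2\eta_tm_t+13K\varepsilon.$$
Since $\eta_t\le1/4$, it follows that $U\le2L+2\sum_tA_t+26nK\varepsilon$. Substitute (3) and use $12Z\sqrt{KHU}\le U/2+72KHZ^2$. This yields
$$\mathbb EU\le C(\mathbb EL+JKH+nK\varepsilon).$$
By Cauchy–Schwarz, (2) and (3) give $\mathbb ER^{(n)}\le C(JKH+\sqrt{KH\,\mathbb EU}+nK\varepsilon)$. Theorem 2 follows. $\square$

## 6 Examples

Fix $K$, $d$ and $b$, and allow arbitrary budgets. Besides the log-linear model, consider two classes with $|\ln\nu_{k,t}|\le1$.

- **Lipschitz cut-offs.** Each $\ln\nu_{k,t}$ is a 1-Lipschitz function of a context in $[0,1]^d$. The standard uniform cover has $\ln N=O(\varepsilon^{-d})$.
- **Drifting cut-offs.** We have $\sum_{k,t}|\ln\nu_{k,t+1}-\ln\nu_{k,t}|\le G$ for a known $G\in[1,n]$. Round each log cut-off to a grid of mesh $\varepsilon$, and round again only when the error exceeds $\varepsilon$. This takes at most $2G/\varepsilon$ changes, so $\ln N=O((G/\varepsilon)\ln(n/\varepsilon))$.

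Theorems 2 and 4 give the following bounds. In the last two rows, $\varepsilon$ is tuned separately for each column.

| Class | Budget always sufficient | Arbitrary budgets |
|---|---|---|
| $N$ models | $O(\log N)$ | $O(\sqrt{n\log N})$ |
| Log-linear | $O(d\log n)$ | $O(\sqrt{dn\log n})$ |
| Lipschitz | $O(n^{d/(d+1)})$ | $O(n^{(d+1)/(d+2)})$ |
| Drifting | $O(\sqrt{nG\log n})$ | $O(n^{2/3}(G\log n)^{1/3})$ |

The exponents in the last two rows are optimal already for $K=2$. Consider a block of rounds with cut-offs $(1+\delta,1-\delta)$ or $(1-\delta,1+\delta)$, chosen by a fair coin. With budget $2$ or $1/2$, every allocation loses $\Omega(\delta)$ under one of the two choices.

With budget $2$, the outcome laws are within total variation $4\delta$ per round, so a block of length $\Theta(1/\delta)$ costs $\Omega(1)$. With budget $1/2$, their Kullback–Leibler divergence is $O(\delta^2)$ per round, so a block of length $\Theta(1/\delta^2)$ costs $\Omega(1/\delta)$. The Lipschitz class admits $\Theta(\delta^{-d})$ independent blocks, and the drifting class admits $\Theta(G/\delta)$. Choosing $\delta$ so that the blocks fill $n$ rounds gives the stated exponents.

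**Non-linear log-linear arms.** Suppose only that the failure probability is at most $\lambda(1-M/\nu)_+$ for a known $\lambda\ge1$. The curves may be unknown and may change over time. Take an $\varepsilon$-accurate net of $\Theta$ of size at most $(3b/\varepsilon)^d$, and multiply its advice by $e^\varepsilon$. Run Algorithm 3 with budgets $e^{2\varepsilon}B_t$, and scale its allocations by $e^{-2\varepsilon}$.

The accurate expert fits at least $\ell_t(\nu_t)$ arms into the enlarged budget. It is deleted with probability at most $2\lambda\varepsilon nK$. With $\varepsilon=1/(2\lambda n^2K^2)$, this event adds at most $1$ to the expected regret. So when the budget always suffices, the regret is $O(Kd\log(b\lambda nK))$. Some such regularity or slack is necessary, since Bachoc et al. (2025) show that unknown exact thresholds can force linear regret.

## 7 Summary

We determined the minimax regret of contextual resource allocation up to a factor $\log K$ in the term that does not depend on the overload. The fast learning found for fixed arms holds for arbitrary model classes, and a form of it holds for arbitrary response curves.

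Our bounds are worst-case over classes. For a fixed instance without contexts, the gap-dependent bound of Dagan and Crammer can be smaller. We leave open the removal of $\log K$, adaptation to unknown $\varepsilon$ or drift, and the optimal dependence on $K$ in the log-linear model.

## A Proof of Theorem 1

Both updates preserve total mass and log-concavity. Under a log-concave density, every halfspace containing the mean has mass at least $1/e$ (Lovász and Vempala, 2007). A failure therefore multiplies the surviving density by at least $(1-1/e)^{-1}>e^{0.45}$.

Let $\Theta^*=(1-1/n)\theta^*+\Theta/n$. Its initial mass is $n^{-d}$, and its points satisfy $|\langle\theta,x_t\rangle-\nu_t|\le1/n$. A failure implies $\nu_t>\mu_t+1/n$, so it removes no point of $\Theta^*$.

For $|z|\le1$ we have $\ln(1+z/6)\ge\min(z/12,z/3)$. Hence a success changes the log-density on $\Theta^*$ by at least
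$$\tfrac1{12}(M_t-\nu_t)_+-\tfrac13(\nu_t-M_t)_+-\tfrac2{3n}.$$
Let $F$ be the number of failures. The final mass of $\Theta^*$ is at most one, and $(M_t-\nu_t)_+=0$ at a failure. Therefore
$$0.45F+\tfrac1{12}\sum_t(M_t-\nu_t)_+-\tfrac13\sum_t(\nu_t-M_t)_+\le d\ln n+\tfrac23.$$
The assumption on the response gives $\mathbb E\sum_t(\nu_t-M_t)_+\le\mathbb EF$. Since $0.45-1/3>1/12$ and $R^{(n)}\le F+\sum_t(M_t-\nu_t)_+$, the upper bound follows.

For the lower bound we apply the two-point argument of Dagan and Crammer to each coordinate. Draw $\theta^*$ uniformly from $[1/4,1/2]^d$, let $x_t$ cycle through the unit vectors, and use the linear response. The expected regret of a round is then at least $\mathbb E|M_t-\nu_t|$.

Consider the $i$th visit to a coordinate, with the other coordinates fixed. The values $a$ and $a+1/(8i)$ give success probabilities within $1/(2i)$ of each other, so the two histories are within total variation $1/2$. The two expected errors thus sum to at least $1/(16i)$. Averaging over $a$ gives regret $\Omega(1/i)$. Summing over visits and coordinates completes the proof. $\square$

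## B Proof of Theorem 2

It remains to prove the two lemmas. For $p>q$ with $p-q\ge4\varepsilon$, the definition of $\Delta_\varepsilon$ gives
$$(p-q)^2\le2p(1-q)\,\Delta_\varepsilon(p,q),\qquad\text{and}\qquad\Delta_\varepsilon(p,q)\ge1-q\ \text{ if }p=1.\tag{4}$$

### B.1 Proof of Lemma 1

Write $\Delta_k=\Delta_\varepsilon(\beta(M_k/s_k),\beta(M_k/\nu_k))$ and $h_k=\mathbb E[\Delta_k\mid\kappa=k]$. Then
$$2KD(\nu)=\sum_kh_k+\mathbb E\sum_k\Delta_k.$$
Since $\alpha=\eta m+4\varepsilon$ and $K\ge2$, the lemma follows from three inequalities:
$$V(s)-r(M,s)\le\alpha,\tag{5}$$
$$r(M,s)-r(M,\nu)\le\frac1\eta\sum_k\Delta_k+2\alpha+4K\varepsilon,\tag{6}$$
$$V(\nu)-V(s)\le\Big(\frac3\eta+6J\Big)\sum_kh_k+2\alpha+8K\varepsilon.\tag{7}$$

**Proof of (5).** The left side is $g_\kappa(M_\kappa)$. If $\hat M_\kappa\le M_\kappa\le Y_\kappa$, convexity bounds it by $\alpha$. Otherwise $M_\kappa=(1-\sigma)s_\kappa<\hat M_\kappa\le s_\kappa$. Lowering this coordinate of $\hat M$ to $M_\kappa$ loses at most $\sigma\le\alpha$.

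**Proof of (6).** Put $q_k=\beta(M_k/s_k)$ and $z_k=q_k-\beta(M_k/\nu_k)$. If $z_k>4\varepsilon$, then (4) gives $z_k^2\le2\Delta_kq_k(1-q_k)+2\Delta_kz_k$. So in all cases
$$z_k\le4\varepsilon+2\Delta_k+\sqrt{2\Delta_kq_k(1-q_k)}\le4\varepsilon+\Delta_k/\eta+\eta q_k(1-q_k),$$
where we used $\eta\le1/4$.

At most two of the $q_k$ lie in $(0,1)$. Also $\sum_k(1-q_k)\le K-V(s)+\alpha$ by (5). Hence $\sum_kq_k(1-q_k)\le m+\alpha$. Since $\eta(m+\alpha)\le2\alpha$, this proves (6).

**Proof of (7).** If $m=0$, the left side is nonpositive. Assume $m>0$, so that $\alpha>0$ and every $Y_k>0$. Replacing $\nu_k$ by $\min(\nu_k,s_k)$ does not decrease the left side or increase the right side. We may thus assume $\nu\le s$.

Let $M^*$ be the greedy allocation for $\nu$. Put $d_k=M_k^*-\hat M_k$ and $I=\{k:d_k>0\}$. We first show that
$$\sum_{k\in I}g_k(M^*_k)\le V(s)-r(M^*,s).\tag{8}$$
This is clear if $I$ is empty. Otherwise, for $k\in I$, let $\lambda_k=d_k/\sum_{i\in I}d_i$. Starting from $\hat M$, add $d_k$ to coordinate $k$ and $\lambda_kd_j$ to each coordinate $j\notin I$. The resulting total is $(1-\lambda_k)\sum_j\hat M_j+\lambda_k\sum_jM_j^*\le B$, and each coordinate $j$ stays in $[0,s_j]$. Therefore
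$$g_k(M_k^*)\le-d_k/s_k-\lambda_k\sum_{j\notin I}d_j/s_j.$$
Summing over $k\in I$ gives (8).

Let $e_k=M_k^*(1/\nu_k-1/s_k)\in[0,1]$. As $V(\nu)=r(M^*,s)+\sum_ke_k$, inequality (8) implies
$$V(\nu)-V(s)\le\sum_k\Big(e_k-g_k(M_k^*)\,\mathbf 1\{M^*_k>Y_k\}\Big).\tag{9}$$
We bound each term. When $Y_k<\nu_k$, put $p=Y_k/\nu_k$ and $q=Y_k/s_k$. Then $1-q\le1-\hat M_k/s_k\le m$. The draw $\sigma=0$ probes at $Y_k$, so (4) gives
$$(p-q)^2\le6pmh_k\quad\text{whenever }p-q\ge4\varepsilon.\tag{10}$$

*Case A: $Y_k<M_k^*$.* Here $Y_k<\min(\nu_k,s_k,B)$, so $g_k(Y_k)=\alpha$. By convexity,
$$g_k(M^*_k)\ge\alpha\,\frac{M_k^*-\hat M_k}{Y_k-\hat M_k}\ge\alpha\,\frac{M_k^*}{Y_k}.$$
Moreover $e_k=(M_k^*/Y_k)(p-q)$ and $M^*_k/Y_k\le1/p$. The term in (9) is thus at most $(p-q-\alpha)_+/p$. If this is positive, then (10) applies and
$$\frac{p-q-\alpha}p\le\frac{(p-q)^2}{4\alpha p}\le\frac{3h_k}{2\eta}.$$

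*Case B: $M_k^*\le Y_k<\nu_k$.* The arm is not full under $M^*$, so at most one such arm has $e_k>0$. For that arm, (10) gives
$$e_k\le p-q\le4\varepsilon+\sqrt{6mh_k}\le\alpha+\frac{3h_k}{2\eta}.$$

*Case C: $\nu_k\le Y_k$.* Put $\delta=1-\nu_k/s_k\ge e_k$. If $\kappa=k$ and $4\varepsilon\le\sigma\le\delta$, the arm succeeds surely under $\nu$, and with probability at most $1-\sigma$ under $s$. Then $\Delta_k\ge\sigma$ by (4). There are three subcases.

- Suppose $\delta\ge\alpha$. The draw $\sigma=\alpha$ gives $m\le3h_k/\eta$. If $m<1$, then $V(\nu)-V(s)\le K-V(s)=m$, and (7) holds outright. If $m=1$, then $e_k\le3h_k/\eta$.
- Suppose $\max(\alpha2^{-J},8\varepsilon)\le\delta<\alpha$. One of the values $\alpha2^{-j}$ lies in $(\delta/2,\delta]$, so $e_k\le6Jh_k$.
- In the remaining subcase, $e_k\le\alpha/K+8\varepsilon$.

Substituting the three cases in (9) proves (7). $\square$

### B.2 Proof of Lemma 2

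Let $X$ be Bernoulli with mean $p^*$, where $|p^*-p|\le\varepsilon$. We claim that
$$\mathbb E\psi(p,q;X)\ge\tfrac14\Delta_\varepsilon(p,q),\qquad\mathbb E\psi(p,q;X)^2\le\tfrac54\Delta_\varepsilon(p,q).\tag{11}$$
We may assume $p\ne q$ and $|p-q|\ge4\varepsilon$. Then $(p-q)(p^*-\mu)\ge(p-q)^2/4$, which gives the first bound. Also
$$|p^*-\mu|\le\tfrac34|p-q|\le\tfrac32\min(\mu,1-\mu).$$
Thus $\mathbb E(X-\mu)^2=p^*(1-\mu)^2+(1-p^*)\mu^2\le\frac52\mu(1-\mu)$, which gives the second.

Fix an expert $f$ that is accurate in round $t$, and condition on everything before the learner's draw. Write its update factor as $1+\Psi/11$, and put
$$\bar D=\mathbb E_{\kappa,\sigma}\,\mathbb E_{f'\sim w_t}\sum_k\omega_k\Delta_\varepsilon(p^f_k,p_k^{f'}).$$
The $\omega_k$ sum to one. So (11) and Jensen's inequality give $\mathbb E\Psi\ge\bar D/4$ and $\mathbb E\Psi^2\le5\bar D/4$, whatever the dependence between arms. For $|z|\le1/11$ we have $(1+z)^{-1}\le1-z+1.1z^2$. Therefore
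$$\mathbb E\,(1+\Psi/11)^{-1}\le1-\bar D/88.$$

For each $k$, at least half of the weight lies on experts $f'$ for which $s_k$ is between $\nu_k^f$ and $\nu_k^{f'}$. The function $\Delta_0(p,\cdot)$ is convex and vanishes at $p$, so $\Delta_\varepsilon(p,q)$ does not decrease as $q$ moves away from $p$. Hence
$$\bar D\ge D_t(\nu_t^f)/2.\tag{12}$$

It follows that
$$\frac1{Nw_{t+1}(f)}\exp\Big(\frac1{176}\sum_{i\le t}D_i(\nu_i^f)\Big),$$
stopped just before the first round in which $f$ is inaccurate, is a supermartingale starting at one. As $w_{t+1}(f)\le1$, Markov's inequality shows that the stopped sum exceeds $176(2\ln N+u)$ with probability at most $e^{-u}/N$. A union bound over $f$ completes the proof. $\square$

## C Proof of Theorem 3

We prove the two terms separately. Outcomes are independent across arms. In unused rounds all experts are correct and the budget suffices.

**The term $K\ln N$.** Group the arms in pairs, and give a leftover arm cut-off $1$. In each of $\lfloor\log_2N\rfloor$ rounds, a fresh fair coin gives all pairs the cut-offs $(1/2,3/2)$, or all pairs $(3/2,1/2)$. The budget is $K$, so the overload is zero. The experts are the coin sequences.

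A paired arm that receives $M$ succeeds with probability at most $1/2+M/3$ on average. For the leftover arm the bound is $2/3+M/3$. Each round therefore costs at least $(K-1)/6$.

**The term $\sqrt{KL\ln N}$.** We may assume $L\ge K\ln N$, since otherwise the first term dominates. The usual product construction (Agarwal et al., 2012) loses a factor $\sqrt{\ln K}$, so we redraw the advice in every round.

Put $\delta^2=K\ln N/(80L)$. In each of the first $L$ rounds the budget is $1$, and every expert $f$ independently picks a uniform arm $a_t(f)$. It advises the cut-off $(1/2+\delta)^{-1}$ for that arm and $2$ for the others. The correct expert $f^*$ is uniform. Writing $Q_t=M_{a_t(f^*),t}$, we have
$$\mathbb ER^{(n)}\ge\delta\sum_{t\le L}(1-\mathbb EQ_t).$$

Let $\mathbb E_0$ refer to the same advice with all true cut-offs equal to $2$. Let $\Lambda_t(f)$ be the likelihood ratio of expert $f$ against this law after $t$ rounds. Let $\tau_f$ be the first $t$ with $\Lambda_t(f)\ge\sqrt N$, and write $\tau=\tau_{f^*}$.

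Fix $t$ and put $z_f=\Lambda_{t-1}(f)\mathbf 1\{\tau_f\ge t\}\le\sqrt N$. A change of measure gives
$$\mathbb E\big[Q_t\mathbf 1\{\tau\ge t\}\big]\le\frac1N\,\mathbb E_0\max_k\sum_{f:a_t(f)=k}z_f.$$
Given the past, each of these $K$ sums has mean $\sum_fz_f/K$, and their variances add up to at most $\sum_fz_f^2$. Their expected maximum is thus at most $\sum_fz_f/K+(\sum_fz_f^2)^{1/2}$. Since $\mathbb E_0z_f\le1$,
$$\mathbb E\big[Q_t\mathbf 1\{\tau\ge t\}\big]\le\frac1K+N^{-1/4}\le\frac5{4K}.\tag{13}$$

By convexity, the Kullback–Leibler divergence of round $t$ is at most $Q_t\,\mathrm{kl}(1/2+\delta,1/2)\le4\delta^2Q_t$. For $\Lambda=\Lambda_{\tau\wedge L}(f^*)$, inequality (13) then gives
$$\mathbb E\ln\Lambda\le5\delta^2L/K=(\ln N)/16.$$
The negative part of $\ln\Lambda$ has mean at most $1/e$, by a change of measure and the bound $-x\ln x\le1/e$. Since $N\ge8^4$,
$$\Pr[\tau\le L]\le\frac{(\ln N)/16+1/e}{(\ln N)/2}\le\frac14.$$
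With (13), this gives $\mathbb EQ_t\le5/8+1/4$. The average regret is therefore at least $\delta L/8$. Some fixed choice of the advice and of $f^*$ attains this average. $\square$

## D Proof of Theorem 4

Let each $\theta\in\Theta$ be an expert with advice $\nu^\theta_{k,t}=\exp(\langle\theta,x_{k,t}\rangle+1/n)$. Run Algorithm 2 with $\varepsilon=0$, the stated $H$, and a uniform initial density. Replace step 5 by a tempered posterior update, in the manner of Zhang (2006):
$$w_{t+1}(\theta)\propto w_t(\theta)\prod_kP^\theta_{k,t}(X_{k,t})^{\omega_{k,t}/2}.$$
Here $P^\theta_{k,t}$ is the Bernoulli law with mean $\beta(M_{k,t}/\nu^\theta_{k,t})$. Both $\min(1,Me^{-u})$ and $(1-Me^{-u})_+$ are log-concave in $u$, so $w_t$ is log-concave.

Let $P_{k,t}$ be the true law, and define
$$W_t=\int\prod_{i\le t}\prod_k\Big(\frac{P^\theta_{k,i}(X_{k,i})}{P_{k,i}(X_{k,i})}\Big)^{\omega_{k,i}/2}w_1(\theta)\,d\theta.$$
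Bernoulli laws $P,P'$ with means $p,p'$ satisfy $\sum_x\sqrt{P(x)P'(x)}\le1-\Delta_0(p,p')/4$. Apply the weighted AM–GM inequality to the product over $k$, and then the median argument of (12). This gives
$$\mathbb E[W_t\mid\text{past}]\le W_{t-1}\big(1-D_t(\nu_t)/8\big).$$
So $W_t\exp(\sum_{i\le t}D_i(\nu_i)/8)$ is a supermartingale.

The set $(1-\frac1{bn})\theta^*+\frac1{bn}\Theta$ has initial mass $(bn)^{-d}$. On this set $\nu\le\nu^\theta\le e^{2/n}\nu$, so every likelihood ratio is at least $e^{-2/n}$. Hence $W_n\ge e^{-H}$, and Markov's inequality gives
$$\Pr\Big[\sum_tD_t(\nu_t)>8(H+u)\Big]\le e^{-u}.$$
This establishes (1) with $\nu_t$ in place of $\nu_t^f$. The rest of Section 5 applies unchanged. $\square$

**Remark.** Exact medians are not needed. Any $s_k$ with weight at least $1/4$ on each side gives (12) with $4$ in place of $2$. Such points can be found with high probability by log-concave sampling.

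## E Proof of Theorem 5

### E.1 Large plans exist

Write $\ell(f)=\ell(\nu^f)$. The rounding step below uses the slot construction of Shmoys and Tardos (1993).

**Lemma 3.** *For every distribution $w$, the maximum size $v$ of a plan satisfies $w\{\ell>v\}<\eta$ and $\mathbb E_w\ell\le v+3\eta/2$.*

*Proof.* Define the *level* of a pair $(k,f)$ as $u_k(f)=w\{f':\nu_k^{f'}\le\nu_k^f\}$. For every $u$ we have $w\{f:u_k(f)\le u\}\le u$.

Let $\rho\le2w/\eta$ be a probability distribution. For each $f$ in its support, let $S(f)$ be a set of arms with levels $u_k(f)>2\gamma$ and with $\sum_{k\in S(f)}\nu_k^f\le B$. We claim that
$$v\ge\lfloor\mathbb E_\rho|S(f)|\rfloor.\tag{14}$$

Give each pair $(k,f)$ with $k\in S(f)$ the mass $\rho(f)$. Sort the pairs by increasing level. Cut the list into consecutive slots of mass one, splitting pairs where needed, and discard the final incomplete slot.

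The pairs of level at most $u$ have total mass at most $2Ku/\eta=u/(2\gamma)$. So a pair that meets slot $j$ has level greater than $2\gamma\max(1,j-1)\ge\gamma j$.

View each piece as an edge of cost $\nu_k^f$ between arm $k$ and its slot. These edges form a fractional matching that fills every slot, loads each arm by at most one, and costs at most $B$. The bipartite matching polytope is integral, so an integral matching has the same properties. Giving each matched arm the cost of its edge produces a plan. This proves (14).

Let $z$ be the largest integer with $w\{\ell\ge z\}\ge\eta$. We apply (14) twice.

First, the experts that have some level at most $2\gamma$ carry mass at most $2\gamma K=\eta/2$. Let $\rho$ be $w$ conditioned on the other experts in $\{\ell\ge z\}$, and let $S(f)$ be an optimal set for $f$. Then (14) gives $v\ge z$, and hence $w\{\ell>v\}<\eta$.

Second, since $w\{\ell>z\}<\eta$, we can write $w=\eta\rho+(1-\eta)\rho'$ with $\rho'$ supported on $\{\ell\le z\}$. Obtain $S(f)$ from an optimal set by dropping the arms of level at most $2\gamma$. Under $\rho$, at most $2\gamma K/\eta=1/2$ arms are dropped on average. Thus $v\ge\mathbb E_\rho\ell-3/2$, and
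$$\mathbb E_w\ell\le\eta(v+3/2)+(1-\eta)z\le v+3\eta/2.\qquad\square$$

### E.2 Upper bound

Let $W$ and $W'$ be the total weights before and after step 1, and let $w$ be the normalized weights after it. By Jensen's inequality,
$$\ln(W'/W)=-\ln\mathbb E_we^{-\gamma a}\le\gamma\,\mathbb E_wa.$$
We have $\mathbb E_wa\le v+3\eta$. This is immediate if $v=K$. If $v<K$, Lemma 3 gives $\mathbb E_wa\le v+3\eta/2+3\eta^2$, and $\eta\le1/2$.

If $j$ arms of the plan fail, step 3 multiplies the total weight by at most $1-\gamma j\le e^{-\gamma j}$. So in one round the logarithm of the total weight grows by at most $\gamma(\sum_kX_k+3\eta)$. A consistent expert $f$ is never deleted, and therefore
$$\gamma\sum_t\Big(\ell_t(\nu_t^f)+3\eta\mathbf 1\{\ell_t(\nu_t^f)=K\}\Big)\le\ln N+\gamma\sum_t\Big(\sum_kX_{k,t}+3\eta\Big).$$
Rearranging gives the stated bound. For the tuned form, take $\eta=\min(1/2,\sqrt{4K\ln N/(3L)})$.

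### E.3 Lower bound

The first construction of Appendix C also applies to the threshold response, whose success probabilities are no larger. It gives the term $K\ln N$.

For the other term we adapt the apple tasting argument (Helmbold et al., 2000). Put $h=\lfloor\ln N/\ln(L+1)\rfloor$. We may assume $h\ge1$ and $L\ge Kh$. Use $h$ independent blocks of $T=\lfloor L/h\rfloor$ rounds, with budget $1$.

Form $q=\lfloor(K-1)/2\rfloor$ disjoint pairs from arms $2,\dots,K$. Divide each block into $P=\lfloor\sqrt{T/q}\rfloor$ phases of $\lfloor T/P\rfloor$ rounds. A block is of one of two kinds.

- With probability $1/2$ it is *plain*: arm 1 has cut-off $1$ and all other arms have cut-off $2$.
- Otherwise it differs from a plain block in one uniformly chosen combination of a phase and a pair. During that phase, both arms of that pair have cut-off $1/2$.

There are $(Pq+1)^h\le(L+1)^h\le N$ possible instances, and we take them as the experts.

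Say that a combination is *tested* if an arm of its pair receives at least $1/2$ during its phase. Let $\pi$ be the expected fraction of combinations tested in a plain block. A round tests at most two combinations, and in a plain block such a round earns nothing. The plain block thus costs at least $\pi Pq/2$.

In a block of the other kind, the run agrees with the plain run until the chosen combination is tested. If it is never tested, the learner loses at least one success in each round of that phase. This costs at least $(1-\pi)\lfloor T/P\rfloor$ on average.

Both $Pq$ and $\lfloor T/P\rfloor$ are of order $\sqrt{KT}$. Each block therefore costs $\Omega(\sqrt{KT})$, and the total is $\Omega(\sqrt{KLh})$. $\square$
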